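# A Short Proof of the Strong Law for Adaptive Markov Chain Monte Carlo Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the strong law of large numbers of Atchadé and Rosenthal (2005) for adaptive MCMC, with unbounded functions and varying invariant distributions. The idea is to add a small multiple of the weight function $V$ to the function being averaged. This cancels the mixing error and the adaptation error pointwise, and leaves only the strong law for square integrable martingale differences. The proof uses neither mixingales nor a solution of the Poisson equation, and it shows that the rate condition of the original theorem can be deleted. We also derive the companion bound on the marginal distributions and the convergence of the adaptive Random Walk Metropolis algorithm.

Key words: Adaptive Markov Chain Monte Carlo, Strong Law of Large Numbers, Diminishing Adaptation, Martingales, Metropolis algorithm.

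MSC Numbers: 65C05, 65C40, 60F15, 60J05

## 1 Introduction

An adaptive Markov Chain Monte Carlo (MCMC) sampler chooses its next transition kernel $P_n$ by looking at its own history. Its output $(X_n)$ is in general not a Markov chain, so the convergence of its empirical averages needs a separate justification. This paper provides one that takes about half a page.

Extending the work of Haario et al. (2001), Atchadé and Rosenthal (2005), hereafter AR, proved that
$$\frac1n\sum_{i=0}^{n-1}\big(f(X_i)-\pi_i(f)\big)\longrightarrow0\quad\text{almost surely,}$$
where $\pi_i$ is invariant for $P_i$ and $|f|\le V$. They assume that the kernels mix uniformly in $V$-norm, that $V(X_n)$ has bounded second moments, and that the adaptation dies out at a polynomial rate. Their proof estimates conditional expectations at all lags and then applies a strong law for mixingales. We reprove this result, their main theorem, as Theorem 3.2, without the rate condition.

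The simplest earlier method known to us is the martingale decomposition of Andrieu and Moulines (2006), which rests on the Poisson equation. It was developed by Saksman and Vihola (2010) and, for varying invariant distributions, by Fort et al. (2011), whose Theorem 2.7 is the closest earlier result. Laitinen and Vihola (2024) give a streamlined account for bounded functions and uniformly ergodic kernels, and the method remains standard (see e.g. Hofstadler and Rudolf (2026)). One solves the Poisson equation for each kernel, proves that the solution depends continuously on the kernel, and shows that the accumulated changes in the solution are negligible along the path. For unbounded functions, this last step is handled by a summability condition on the adaptation.

Our argument replaces these three steps by one inequality. We take a *finite* sum $u_n=\sum_{j<m}P_n^j(f+\varepsilon V)$ and observe that, for large $n$,
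$$f-\pi_n(f)\le \varepsilon\,\pi_n(V)+u_{n-1}-P_nu_n .$$
No error term involving $V(X_n)$ is left to estimate. Averaging along the path gives one half of the theorem, and changing the sign of $f$ gives the other.

Several ingredients are classical. Finite sums of iterates appear in the usual proofs of the mean ergodic theorem. The use of the martingale strong law to compare $f$ with its iterates $P^jf$ goes back to Breiman (1960). The martingale we use has the same form as that of Andrieu and Moulines (2006), and adding a small multiple of a barrier function is familiar from proofs of maximum principles. To our knowledge, the use of $\varepsilon V$ to cancel the two errors of an adaptive chain is new.

Laws of large numbers without a rate of adaptation are known under other hypotheses. Roberts and Rosenthal (2007) prove a weak law for bounded functions by coupling. In the bounded setting, Laitinen and Vihola (2024) need only that the changes of kernel vanish in the Cesàro sense. Atchadé and Fort (2010) prove a strong law for subgeometric kernels with a common invariant distribution, using resolvents and martingale arrays. We do not claim to recover these results.

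Section 2 contains two examples that locate the difficulty. Section 3 proves the strong law and the bound on the marginals, and Section 4 treats the Random Walk Metropolis (RWM) algorithm. Theorems and assumptions are numbered as in the March 2005 version of AR. The new argument is the proof of Theorem 3.2. Theorems 3.1 and 4.1 are proved by known methods, so that all the convergence theorems of AR are covered.

## 2 Cautionary Examples

The Poisson equation method leaves an error of order $N^{-1}\sum_{n<N}\delta_nV(X_n)$, where $\delta_n$ is the distance between $P_n$ and $P_{n-1}$. One might hope that this vanishes almost surely merely because $\delta_n\to0$ and $V(X_n)$ is bounded in $L^2$. That inference is false for general sequences.

Let $(\xi_k)_{k\ge1}$ be independent, with $\xi_k=\sqrt k$ with probability $1/k$ and $\xi_k=1$ otherwise. For $2^k\le n<2^{k+1}$ put $v_n=\xi_k$ and $\delta_n=1/\sqrt k$. Then $E(v_n^2)\le2$ and $\delta_n\to0$. By the second Borel-Cantelli lemma, $\xi_k=\sqrt k$ infinitely often, and each time $N^{-1}\sum_{2\le n<N}\delta_nv_n\ge1/2$ for $N=2^{k+1}$. A rate for $\delta_n$ is the usual remedy. We shall instead cancel the error before taking averages.

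The second example shows that bounded first moments of $V(X_n)$ would not be enough in Theorem 3.2. On $\{0,1,2,\dots\}$ take $V(x)=1+x$ and $f(x)=x$. Let $P_n(x,\cdot)=\pi_n$ put mass $p_n=1/((n+2)\log(n+2))$ at $n$ and the rest at $0$. Each kernel mixes in one step, and the $V$-norm distance from $\pi_n$ to the point mass at $0$ is at most $1/\log(n+2)$. Hence (A1.1), (A1.2) and (A1.4) below hold, $\sup_nE\,V(X_n)<\infty$, and $\pi_n(f)\to0$. But the $X_n$ are independent and $\sum p_n=\infty$, so $X_{n+1}=n$ infinitely often. Therefore $\limsup_n n^{-1}\sum_{i<n}f(X_i)\ge1$ almost surely.

## 3 General Ergodicity Results

Let $(\mathcal X,\mathcal F)$ be a measurable space and $(\mathcal F_n)_{n\ge0}$ a filtration on some probability space. We study adapted processes of the following kind.

**Algorithm 3.1.** Start from an arbitrary point $X_0=x_0\in\mathcal X$. At each time $n\ge0$:

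1. Select a transition kernel $P_n$, with invariant distribution $\pi_n$, using the information in $\mathcal F_n$.
2. Given $\mathcal F_n$, draw $X_{n+1}$ from $P_n(X_n,\cdot)$.

Formally, for $A\in\mathcal F$, the map $(\omega,x)\mapsto P_n(x,A)$ is $\mathcal F_n\otimes\mathcal F$-measurable and $\pi_n(A)$ is $\mathcal F_n$-measurable. Step 2 means that
$$E\big(u(X_{n+1})\mid\mathcal F_n\big)=P_nu(X_n) \tag{3.1}$$
for every $\mathcal F_n\otimes\mathcal F$-measurable random function $u$ with $u(X_{n+1})$ integrable. Here $Pu(x)=\int P(x,dy)u(y)$. The setting of AR is the case $\mathcal F_n=\sigma(X_0,\dots,X_n)$, where $P_n$ and $\pi_n$ are written $P_{n,\tilde X_n}$ and $\pi_{n,\tilde X_n}$.

Given $V\ge1$, we measure functions $h$, signed measures $\mu$ and signed kernels $Q$ by
$$|h|_V=\sup_x\frac{|h(x)|}{V(x)},\qquad \|\mu\|_V=\sup_{|h|\le V}|\mu(h)|,\qquad \|Q\|=\sup_x\frac{\|Q(x,\cdot)\|_V}{V(x)} .$$
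The last is the operator norm for $|\cdot|_V$, so it is submultiplicative. We write $P^j$ for the $j$-th power of $P$, and regard a probability measure as a kernel that does not depend on $x$. In this notation the hypotheses of AR read as follows.

**Assumption A1:** *There are a measurable $V:\mathcal X\to[1,\infty)$, finite constants $K_1,\dots,K_4\ge1$, and nonnegative deterministic sequences $(\tau_n),(a_n),(R_n)$ with $\tau_n\to0$ and $R_n\to0$, such that almost surely, for all $n\ge0$ and $k\ge1$:*

**A1.1** $\ \|P_n^k-\pi_n\|\le R_k$.

**A1.2** $\ \|P_{n+k}-P_n\|\le K_1\tau_na_k$ *and* $\|\pi_{n+k}-\pi_n\|_V\le K_2\tau_na_k$.

**A1.3** $\ E\big(V^2(X_{n+k})\mid\mathcal F_n\big)\le K_3V^2(X_n)$.

**A1.4** $\ \pi_n(V)\le K_4$.

Put $\phi_k=a_1+\dots+a_k$ and $B(c_1,c_2,n)=\min_{1\le k\le n}(c_1\phi_k\tau_{n-k}+c_2R_k)$. For their strong law, AR impose a fifth condition (A1.5), that $B(c_1,c_2,n)=\mathcal O(n^{-\eta})$ for some $\eta>0$. We do not assume it.

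**Theorem 3.1.** *Assume (A1.1)-(A1.4). There are finite constants $k_1,k_2$ such that, for all $n\ge1$ and all measurable $f$ with $|f|\le V$,*
$$\big|E\big(f(X_n)-\pi_n(f)\big)\big|\le B(k_1,k_2,n)\,V(x_0). \tag{3.2}$$

**Theorem 3.2.** *Assume (A1.1)-(A1.4). For every measurable $f$ with $|f|\le V$,*
$$\frac1n\sum_{i=0}^{n-1}\big(f(X_i)-\pi_i(f)\big)\longrightarrow0\quad\text{a.s.} \tag{3.3}$$
*This remains true if (A1.2) is weakened to*
$$\|P_n-P_{n-1}\|\longrightarrow0\quad\text{a.s.} \tag{3.4}$$

**Remark 3.1.**

1. Condition (3.4) follows from the first half of (A1.2) with $k=1$. The convergence in (3.4) may be arbitrarily slow and need not be uniform over paths.

2. The Poisson equation method would prove the theorem of AR in five steps:
   - (a) upgrade (A1.1) to a summable rate and construct $g_n=\sum_{j\ge0}(P_n^j-\pi_n)f$;
   - (b) prove a perturbation bound for this infinite series, in which both $P_n$ and $\pi_n$ vary;
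   - (c) extract a rate for $\|P_n-P_{n-1}\|$ from (A1.5);
   - (d) use that rate to show that $N^{-1}\sum_{n\le N}(g_n-g_{n-1})(X_n)\to0$ almost surely;
   - (e) treat a martingale and a boundary term.

   The proof below keeps (e), which is Lemma 3.1. It reduces (b) to the continuity of a polynomial in $P_n$, and has no counterpart of (a), (c) or (d).

3. The only limit theorems we quote are two textbook facts. An $L^2$-bounded martingale converges almost surely. If $\sum_n d_n/n$ converges, then $N^{-1}\sum_{n\le N}d_n\to0$ (Kronecker's lemma).

We turn to the proofs. With $M=K_4+\sup_kR_k$, assumptions (A1.1), (A1.4) and (A1.3) give
$$\|P_n^j\|\le M,\qquad E\,V^2(X_n)\le K_3V^2(x_0)\qquad(n,j\ge0). \tag{3.5}$$

**Lemma 3.1.** *If $(U_n)_{n\ge1}$ is adapted and $\sup_nE(U_n^2)<\infty$, then*
$$\frac1N\sum_{n=1}^N\big(U_n-E(U_{n+1}\mid\mathcal F_n)\big)\longrightarrow0\quad\text{a.s.}$$

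*Proof.* The sum equals $U_1-U_{N+1}+\sum_{n=1}^ND_n$, where $D_n=U_{n+1}-E(U_{n+1}\mid\mathcal F_n)$. Since $\sum_nU_{n+1}^2/n^2$ has finite mean, $U_{N+1}/N\to0$ a.s. The martingale $\sum_{n\le N}D_n/n$ is bounded in $L^2$, so it converges a.s., and Kronecker's lemma applies. $\square$

*Proof of Theorem 3.2.* Fix $\varepsilon\in(0,1)$, choose $m$ with $R_m\le\varepsilon/4$, and put
$$h=f+\varepsilon V,\qquad u_n=h+P_nh+\dots+P_n^{m-1}h .$$
Since $|h|_V\le2$, (A1.1) and (A1.4) give
$$P_n^mh\le\pi_n(f)+\varepsilon K_4+\tfrac\varepsilon2V. \tag{3.6}$$
By (3.5) and the identity
$$P^j-Q^j=\sum_{i=0}^{j-1}P^i(P-Q)Q^{j-1-i}, \tag{3.7}$$
we have $|u_n-u_{n-1}|_V\le m^2M^2\|P_n-P_{n-1}\|$. So by (3.4), almost surely, for all large $n$,
$$u_n\le u_{n-1}+\tfrac\varepsilon2V. \tag{3.8}$$
Insert (3.6) and (3.8) in the identity $f+\varepsilon V=u_n-P_nu_n+P_n^mh$. The multiples of $V$ cancel, leaving
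$$f-\pi_n(f)\le\varepsilon K_4+u_{n-1}-P_nu_n\quad\text{on }\mathcal X. \tag{3.9}$$

For every $n\ge1$ let $U_n=u_{n-1}(X_n)$. This sequence is adapted, and it is bounded in $L^2$ because $|U_n|\le2mMV(X_n)$. Evaluating (3.9) at $X_n$ and using (3.1), we get almost surely, for all large $n$,
$$f(X_n)-\pi_n(f)\le\varepsilon K_4+U_n-E(U_{n+1}\mid\mathcal F_n).$$
Finitely many terms do not affect the limit of an average, so Lemma 3.1 yields
$$\limsup_{N\to\infty}\frac1N\sum_{n=0}^{N-1}\big(f(X_n)-\pi_n(f)\big)\le\varepsilon K_4\quad\text{a.s.}$$
Let $\varepsilon\to0$ along a sequence, and then apply the result to $-f$. $\square$

The bound on the marginals comes from freezing the kernel, as in Haario et al. (2001) and AR. Only unconditional expectations have to be estimated.

*Proof of Theorem 3.1.* Fix $1\le k\le n$ and put $l=n-k$. Let $Z_i=P_l^{k-i}f(X_{l+i})$ for $0\le i\le k$, so that
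$$f(X_n)-\pi_n(f)=\sum_{i=0}^{k-1}(Z_{i+1}-Z_i)+\big(Z_0-\pi_l(f)\big)+\big(\pi_l(f)-\pi_n(f)\big).$$
The last two terms are bounded in absolute value by $R_kV(X_l)$ and $K_2\tau_la_k$. By (3.1),
$$E(Z_{i+1}-Z_i\mid\mathcal F_{l+i})=(P_{l+i}-P_l)P_l^{k-i-1}f(X_{l+i}).$$
This is zero for $i=0$, and at most $K_1M\tau_la_iV(X_{l+i})$ in absolute value for $i\ge1$. Since $E\,V(X_j)\le\sqrt{K_3}\,V(x_0)$ for all $j$,
$$\big|E\big(f(X_n)-\pi_n(f)\big)\big|\le\sqrt{K_3}\,\big(\max(K_1M,K_2)\,\phi_k\tau_{n-k}+R_k\big)V(x_0).$$
Minimizing over $k$ gives (3.2). $\square$

## 4 Application to the Random Walk Metropolis Algorithm

Now let $\pi$ be a positive density on $\mathcal X=\mathbb R^d$, and let $q_\sigma(x,\cdot)$ be the density of $N(x,\sigma^2I_d)$. The RWM kernel $P_\sigma$ proposes $y$ from $q_\sigma(x,\cdot)$ and accepts it with probability $\alpha(x,y)=\min(1,\pi(y)/\pi(x))$. It leaves $\pi$ invariant. Its acceptance rates at $x$ and at equilibrium are
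$$A_\sigma(x)=\int\alpha(x,y)q_\sigma(x,y)\,dy,\qquad\tau(\sigma)=\pi(A_\sigma). \tag{4.1}$$

### 4.1 The adaptive RWM algorithm

The algorithm of AR looks for the scale at which $\tau(\sigma)$ equals a prescribed value $\bar\tau\in(0,1)$. Let $\Delta=[\varepsilon_1,A_1]\subset(0,\infty)$, let $p$ be the nearest-point projection of $\mathbb R$ onto $\Delta$, and let $(\gamma_n)$ be positive deterministic step sizes.

**Algorithm 4.1.** Choose $X_0=x_0$ and $\sigma_0\in\Delta$. At each time $n\ge0$:

1. Draw $Y_{n+1}$ from $q_{\sigma_n}(X_n,\cdot)$.
2. Put $X_{n+1}=Y_{n+1}$ with probability $\alpha(X_n,Y_{n+1})$, and $X_{n+1}=X_n$ otherwise.
3. Update the scale by
$$\sigma_{n+1}=p\big(\sigma_n+\gamma_n(\alpha(X_n,Y_{n+1})-\bar\tau)\big). \tag{4.2}$$

**Remark 4.1.** The scale $\sigma_n$ depends on rejected proposals, so it is not a function of $X_0,\dots,X_n$ alone. This is why we allowed a general filtration in Section 3. Here $\mathcal F_n$ is generated by all states and proposals up to time $n$.

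### 4.2 Ergodicity of the algorithm

**Assumption A2:**

**A2.1** *The density $\pi$ is positive and continuously differentiable, with*
$$\lim_{|x|\to\infty}\frac x{|x|}\cdot\nabla\log\pi(x)=-\infty,\qquad\limsup_{|x|\to\infty}\frac x{|x|}\cdot\frac{\nabla\pi(x)}{|\nabla\pi(x)|}<0 .$$

**A2.2** *For some $\sigma_{opt}\in\Delta$, we have $(\sigma-\sigma_{opt})(\tau(\sigma)-\bar\tau)<0$ for all $\sigma\in\Delta\setminus\{\sigma_{opt}\}$.*

**A2.3** *$\gamma_n=\mathcal O(n^{-\lambda_1})$ for some $\lambda_1\in(1/2,1]$.*

We use the same published facts about the nonadaptive kernels as AR. Put $W=(\sup\pi/\pi)^{1/2}$ and $V=W^{1/2}$. Under (A2.1), Proposition 12 and Lemma 13 of Andrieu and Moulines (2006) provide a compact set $C$, a probability measure $\nu$ on $C$, and constants $\delta>0$, $\lambda\in(0,1)$ and $b,L<\infty$ such that, for all $\sigma,\sigma'\in\Delta$,
$$P_\sigma(x,\cdot)\ge\delta\mathbf 1_C(x)\nu(\cdot),\qquad P_\sigma W\le\lambda W+b\mathbf 1_C,\qquad\|P_\sigma-P_{\sigma'}\|\le L|\sigma-\sigma'|. \tag{4.3}$$
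Jensen's inequality gives $P_\sigma V\le\sqrt\lambda\,V+\sqrt b\,\mathbf 1_C$. Such minorization and drift conditions imply that $\pi(V)<\infty$ and
$$\|P_\sigma^j-\pi\|\le R\rho^j\qquad(j\ge0), \tag{4.4}$$
where $R<\infty$ and $\rho\in(0,1)$ depend only on $\delta,\lambda,b$ and $\sup_CV$ (Meyn and Tweedie (1994); Baxendale (2005), Theorem 1.1). In particular they do not depend on $\sigma\in\Delta$. Assumption (A2.1) enters only through (4.3), so what follows also applies on any open subset of $\mathbb R^d$ on which (4.3) holds.

**Theorem 4.1.** *Under (A2), Algorithm 4.1 has the following properties.*

(i) *The law of $X_n$ is at total variation distance $\mathcal O\big((\log n)^2/n^{\lambda_1}\big)$ from $\pi$.*

(ii) *If $f$ is measurable and $|f|\le V$, then $n^{-1}\sum_{i=0}^{n-1}f(X_i)\to\pi(f)$ a.s.*

(iii) *If $\sum\gamma_n=\infty$, then $\sigma_n\to\sigma_{opt}$ a.s.*

The condition $\sum\gamma_n=\infty$ is used in the proof of AR, although it is not listed in their (A2). It cannot be omitted, since $|\sigma_n-\sigma_0|\le\sum_i\gamma_i$.

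*Proof.* Write $t_n=(n+1)^{-\lambda_1}$, and let $c$ denote a finite constant that may change from line to line.

**(i) and (ii).** Take $P_n=P_{\sigma_n}$ and $\pi_n=\pi$. Then (A1.1) and (A1.4) hold by (4.4) and $\pi(V)<\infty$. Iterating the drift condition gives $E(W(X_{n+k})\mid\mathcal F_n)\le W(X_n)+b/(1-\lambda)$, which implies (A1.3). Since $|\sigma_{n+k}-\sigma_n|\le ckt_n$, (A1.2) holds with $\tau_n=t_n$ and $a_k=k$. Theorem 3.2 now gives (ii). Theorem 3.1 gives (i), on taking $k=\lceil\lambda_1\log n/\log(1/\rho)\rceil$ in the definition of $B$ for large $n$.

**(iii).** We use a standard perturbation method from stochastic approximation (Benveniste et al. (1990), Kushner and Yin (2003)). The first step is to show that $\sum e_n$ converges a.s., where $e_n=\gamma_n(\alpha(X_n,Y_{n+1})-\tau(\sigma_n))$. Define
$$w_{n,\sigma}=\sum_{j\ge0}\gamma_{n+j}(P_\sigma^j-\pi)A_\sigma,\qquad\text{so that}\qquad w_{n,\sigma}-P_\sigma w_{n+1,\sigma}=\gamma_n(A_\sigma-\tau(\sigma)).$$

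Since $\int|\partial_\sigma q_\sigma(x,y)|\,dy\le2d/\sigma$, we have $\sup_x|A_\sigma(x)-A_{\sigma'}(x)|\le c|\sigma-\sigma'|$ on $\Delta$. In particular $\tau$ is continuous. When $P$ and $Q$ both preserve $\pi$, we may subtract $\pi$ from both powers on the right of (3.7). Hence $\|P_\sigma^j-P_{\sigma'}^j\|\le cj\rho^{j}|\sigma-\sigma'|$, and
$$|w_{n,\sigma}|_V\le ct_n,\qquad|w_{n,\sigma}-w_{n,\sigma'}|_V\le ct_n|\sigma-\sigma'|. \tag{4.5}$$

With $U_n=w_{n,\sigma_{n-1}}(X_n)$, (3.1) gives for $n\ge1$
$$\begin{aligned}e_n={}&\big[\gamma_n\big(\alpha(X_n,Y_{n+1})-A_{\sigma_n}(X_n)\big)+U_{n+1}-E(U_{n+1}\mid\mathcal F_n)\big]\\&+\big[U_n-U_{n+1}\big]+\big[(w_{n,\sigma_n}-w_{n,\sigma_{n-1}})(X_n)\big].\end{aligned}$$
We apply (3.5), (4.5) and $\sum t_n^2<\infty$ to each bracket. The first is a martingale difference with second moment $\mathcal O(t_n^2)$. The second telescopes, and $U_n\to0$ a.s. because $\sum E(U_n^2)<\infty$. The third has mean absolute value $\mathcal O(t_n^2)$. So $\sum e_n$ converges a.s.

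Fix a path on which it converges. We show that $\limsup\sigma_n\le\sigma_{opt}$, the bound for the lower limit being symmetric. We may assume $\sigma_{opt}<A_1$. Let $s\in(\sigma_{opt},A_1)$ and $\kappa=\min_{[s,A_1]}(\bar\tau-\tau)>0$. If $\sigma_n>s$ and $n$ is large, the argument of $p$ in (4.2) exceeds $\varepsilon_1$, so the projection cannot increase it, and
$$\sigma_{n+1}\le\sigma_n-\kappa\gamma_n+e_n. \tag{4.6}$$
As $\sum\gamma_n=\infty$, this forces $\sigma_n\le s$ infinitely often. For large $n$ with $\sigma_n>s$, let $l<n$ be the last time at which $\sigma_l\le s$. Then (4.6) gives
$$\sigma_n\le s+\gamma_l+\sum_{l<i<n}e_i .$$
Since $l\to\infty$ with $n$, the last two terms tend to $0$. Thus $\limsup\sigma_n\le s$, and we let $s\downarrow\sigma_{opt}$. $\square$
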